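# How Stable Can a Rashomon Sampler Be? Tight Bounds for Langevin Diffusion on Thresholded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Thakurta and Upadhyay sample near-optimal models by running Langevin diffusion on an empirical loss that is flattened on its Rashomon set, the set of models within $\psi$ of the minimum. For $L$-Lipschitz, $m$-strongly convex losses and $n$ records, they bound the uniform stability of this sampler by $O(1+N)\cdot L^2/(mn)$, where $N=n\sqrt{m\psi}/L$. We determine how far this can be improved. In dimension $p$ and at inverse temperature $\beta$, the worst-case stability of the stationary distribution is

$$\Theta\Big(\frac{L^2}{mn}\sqrt{1+\min\{p,\ \beta\psi,\ N\}}\Big).$$

Thresholding therefore makes stability depend on the dimension, even for mean estimation with the squared loss. We also prove a lower bound for every Rashomon sampler and match it up to an additive logarithm. Finally, we show that the instability costs little in population risk: the uniform distributions on all Rashomon sets simultaneously attain the fast rate, up to logarithmic factors.

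## 1 Introduction

Let $\mathcal L(\theta;D)=\frac1n\sum_{i}\ell(\theta;d_i)$ be an empirical loss on a convex body $\mathcal C\subset\mathbb R^p$, where each $\ell(\cdot;d)$ is $L$-Lipschitz and $m$-strongly convex. Write $f_D=\mathcal L(\cdot;D)-\min_{\mathcal C}\mathcal L(\cdot;D)$. The *Rashomon set* with threshold $\psi>0$ is $\mathcal G_D=\{\theta\in\mathcal C:f_D(\theta)\le\psi\}$. To sample from it, Ganesh, Thakurta and Upadhyay [GTU22] run a Langevin diffusion (LD) whose stationary density is

$$\pi_D(\theta)\propto\exp\big(-\beta\,(f_D(\theta)-\psi)_+\big),\qquad\theta\in\mathcal C. \tag{1}$$

We allow $\beta=\infty$, which gives the uniform distribution on $\mathcal G_D$.

Their population risk guarantees rest on uniform stability. Theorem 2.5 of [GTU22] bounds the stability of (1) by $2L^2/(mn)+4L\sqrt{2\psi/m}$. The first term is the familiar rate for exact minimizers. The second does not decrease with $n$.

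One might expect to delete the second term, since changing one record moves $\mathcal G_D$ by only $O(L/(mn))$ in Hausdorff distance (Remark 2). We show that this is impossible, and find what should replace it.

1. In high dimension, a small change to the Rashomon set can move most of its volume a long way. This gives a lower bound for every Rashomon sampler, private or not.
2. For the distribution (1), the lower bound is tight up to constants in all parameters. Among all samplers it is tight up to an additive logarithm.
3. The term $L\sqrt{\psi/m}$ can still be removed from the population risk of (1), at the price of logarithmic factors.

### 1.1 Related Work

**Stability of Gibbs distributions.** Uniform stability was introduced in [BE02]. The rate $O(L^2/(mn))$ holds for exact minimizers [SSSS09], for gradient methods on smooth losses [HRS16], and for Gibbs distributions without a threshold [GTU22, GLL22]. The arguments of [RRT17, GLL22] control a Wasserstein distance through functional inequalities. For $\psi>0$, we know of no improvement to the bound of [GTU22] and of no lower bound above $L^2/(mn)$. Lower bounds under stability constraints for other statistical problems appear in [CLB26].

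**Generalization of approximate minimizers.** The worst member of $\mathcal G_D$ can have excess population risk of order $L\sqrt{\psi/m}$ [SSSS09]; see [Fel16, BL26] for related constructions. Accordingly, this term appears in the bound for approximate minimizers in [KZ21]. For a uniformly random member, PAC-Bayes bounds [McA99] pay for the logarithm of the inverse *Rashomon ratio* $\mathrm{vol}(\mathcal G_D)/\mathrm{vol}(\mathcal C)$ [SRP22]. That logarithm can be linear in $p$.

**Perturbation analysis and optimal transport.** Lipschitz stability of sets of approximate minimizers is classical [AW93]. So is the square-root sensitivity of a minimizer to its constraints [BS00]. Our upper bounds use McCann's displacement convexity [McC97]. Its application to densities with a pointwise cap comes from models of crowd motion [MRS10, AKY14, MS16].

### 1.2 Our Contributions

We use the following notion from [GTU22, Definition 1.4].

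**Definition 1.1.** An algorithm with outputs in $\mathcal C$ is a *$(\lambda,\psi,\gamma)$-Rashomon sampler* if, for each $D$, its output is within total variation distance (TVD) $\lambda$ of a density on $\mathcal C$ that is constant on $\mathcal G_D$, is no larger elsewhere, and gives $f_D$ expectation at most $\psi+\gamma$.

The distribution (1) is a $(0,\psi,p/\beta)$-Rashomon sampler. Recall that $N=n\sqrt{m\psi}/L$.

**Informal Theorem 1.2** (Corresponds to Theorems 2.1, 3.2 and 3.4). *Suppose $\psi+1/\beta$ is at most a small constant times $L^2/m$. The worst-case uniform stability of (1) is $\Theta\big(\frac{L^2}{mn}\sqrt{1+\min\{p,\beta\psi,N\}}\big)$. At every finite time, LD is $O\big(\frac{L^2}{mn}\sqrt{1+N}\big)$-uniformly stable.*

For $N\ge1$, the best bound that is free of $p$ and $\beta$ is thus the geometric mean of the two terms in [GTU22]. Some restriction on $\psi+1/\beta$ is needed, because (1) stops depending on the data as this quantity grows. The lower bound tolerates any fixed TVD error below one, so it also applies to discretizations of LD.

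**The most stable Rashomon sampler (Sections 2 and 3.4).** The same instance limits every algorithm that meets Definition 1.1.

**Informal Theorem 1.3** (Corresponds to Theorems 2.1 and 3.6). *Suppose $\psi+\gamma$ is at most a small constant times $L^2/m$. Every $(\lambda,\psi,\gamma)$-Rashomon sampler has worst-case uniform stability $\Omega_\lambda\big(\frac{L^2}{mn}\sqrt{1+\min\{p,\psi/\gamma,N\}}\big)$. Some sampler attains this up to an additive $O\big(\frac{L^2\log n}{mn}\big)$.*

For example, take $\gamma=\psi$, which the guarantee of [GTU22] achieves with $\beta=p/\psi$. In units of $L^2/(mn)$, their sampler then has stability of order $\sqrt{1+\min\{p,N\}}$, while $O(\log n)$ is achievable.

| Sampler | Upper bound | Lower bound |
|---|---|---|
| LD and its limit, in [GTU22] | $1+N$ | none given |
| LD, worst case over time, $p$ and $\beta$ | $\sqrt{1+N}$ | $\sqrt{1+N}$ |
| Gibbs distribution (1) | $\sqrt{1+\min\{p,\beta\psi,N\}}$ | $\sqrt{1+\min\{p,\beta\psi,N\}}$ |
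| Best $(\lambda,\psi,\gamma)$-sampler | $\sqrt{1+\min\{p,\psi/\gamma,N\}}+\log n$ | $\sqrt{1+\min\{p,\psi/\gamma,N\}}$ |

*Table 1: Uniform stability in units of $L^2/(mn)$, up to constants.*

### 1.3 Applications to Population Risk

**Private samplers.** The $(\varepsilon,\delta)$-differentially private sampler of [GTU22] is analyzed in the regime $\beta\psi\le1$. There, Theorem 3.4 gives stability at most $17L^2/(mn)$. The term $L\sqrt{\psi/m}$ can therefore be deleted from its population risk bound [GTU22, Theorem 2.6], with no change to the algorithm.

**All thresholds and temperatures (Section 4).** For arbitrary $\beta$, we show that the excess population risk of (1) is at most $2(\psi+p/\beta)+\widetilde O(L^2/(mn))$. The hidden factors depend on the dimension only through $\log\log p$. By Theorem 2.1, this cannot be deduced from the uniform stability of (1) itself.

**Organization:** Section 2 proves the lower bounds and Section 3 the upper bounds. Section 4 treats population risk, and Section 5 lists open questions. Appendix A states the results we cite, and Appendix B contains one deferred proof.

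## 2 Lower Bound on Uniform Stability

From now on $L=m=1$. This loses no generality: measure $\theta$ in units of $L/m$, and measure losses, $\psi$, $\gamma$ and $1/\beta$ in units of $L^2/m$. Then $N=n\sqrt\psi$. The uniform stability of an algorithm $\mathcal A$ is

$$\mathrm{stab}(\mathcal A)=\sup_{D,D',d}\big|\mathbb E\,\ell(\mathcal A(D);d)-\mathbb E\,\ell(\mathcal A(D');d)\big|,$$

where $D$ and $D'$ differ in one record.

**Theorem 2.1.** *For every $\lambda\in[0,1)$ there is $c>0$ with the following property. Let $p,n\ge1$, $\psi>0$ and $\kappa\ge0$ satisfy $\psi+\kappa\le c$. There are a convex body $\mathcal C\subset\mathbb R^p$ and a $1$-Lipschitz, $1$-strongly convex loss such that*

$$\mathrm{stab}(\mathcal A)\ge\frac cn\sqrt{1+k},\qquad k:=\min\{p,\ \psi/\kappa,\ N\},$$

*whenever either of the following holds:*

*(i) $\mathcal A$ is a $(\lambda,\psi,\kappa)$-Rashomon sampler;*

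*(ii) for every $D$, $\mathcal A(D)$ is within TVD $\lambda$ of (1) with $\beta=1/\kappa$.*

In both cases, we call the density that $\mathcal A(D)$ approximates the *target* of $D$.

The hard domain is the product of an interval and a high-dimensional cone. Almost all of the cone's volume lies near its rim, where the loss nearly exhausts the threshold. If an amount $w^2/2$ of the threshold is left over, the interval coordinate spreads over a length of about $w$. One record changes the leftover by about $\sqrt\psi/n$, and the square root amplifies that change.

### 2.1 The Hard Instance

Our domains lie in the ball $B(0,1/2)$, and $x$ denotes the first coordinate of $\theta$. There are two kinds of records:

- a *point* $d\in B(0,1/2)$, with loss $\frac12\|\theta-d\|^2$;
- a *test record* $t\in\mathbb R$, with loss $\ell_t(\theta)=\frac12\|\theta\|^2+\frac12(x-t)_+$.

Both losses are $1$-Lipschitz and $1$-strongly convex. Our data sets contain only points.

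Let $p\ge4$, $\psi\le1/16$ and $r=\sqrt{\psi/2}$. Write $\theta=(x,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$, and set

$$Q=\{(u,y):\|y\|\le u\le r\},\qquad\mathcal C=[0,1/4]\times Q.$$

**Lemma 2.2.** *Let $w>0$ satisfy $20\psi/p+2\kappa\le w^2\le\psi$. Let $D$ have mean $-\tau e_u$, where $\tau=r-w^2/(2r)$. Under the target of $D$, the coordinate $x$ has density at most $1/w$ and mean at most $3w$.*

*Proof.* Since $\tau\ge0$, the minimizer is the origin and $f_D=\frac12\|\theta\|^2+\tau u$. Using $r^2+\tau r=\psi-w^2/2$, we get

$$f_D-\psi=\frac{x^2}2-\frac{w^2}2-\zeta,\qquad\zeta:=r^2+\tau r-\frac{u^2+\|y\|^2}2-\tau u\ \ge0. \tag{2}$$

Put $\varrho=\|y\|/r$. As $u\ge\|y\|$, we have $\zeta\le(1-\varrho^2)(r^2+\tau r)\le2\psi\log(1/\varrho)$.

Under the uniform distribution on $Q$, the variables $\log(r/u)$ and $\log(u/\|y\|)$ are independent exponentials with rates $p-1$ and $p-2$. Their sum is $\log(1/\varrho)$. Writing $\mathbb E_Q$ for this uniform average,

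$$(\mathbb E_Q\,\zeta^2)^{1/2}\le\frac{2\sqrt6\,\psi}{p-2}\le\frac{10\psi}p\le\frac{w^2}2-\kappa. \tag{3}$$

**Case (i):** By (2), $\mathcal G_D$ contains $[0,w]\times Q$. The target is constant on $\mathcal G_D$ and no larger elsewhere, so it is bounded by $1/(w\,\mathrm{vol}(Q))$. This gives the density bound for $x$. Together with (3), it also gives

$$\mathbb E\Big(\zeta-\frac{x^2}4\Big)_+\le\frac1w\,\mathbb E_Q\int_0^\infty\Big(\zeta-\frac{x^2}4\Big)_+dx=\frac4{3w}\,\mathbb E_Q\,\zeta^{3/2}\le\frac{w^2}2.$$

The risk condition and (2) now imply

$$\frac{\mathbb Ex^2}2\le\frac{w^2}2+\kappa+\mathbb E\zeta\le\frac{3w^2}2+\frac{\mathbb Ex^2}4.$$

Hence $\mathbb Ex^2\le6w^2$ and $\mathbb Ex\le3w$.

**Case (ii):** Let $E$ be a standard exponential variable, independent of a uniform $(u,y)\in Q$. By (2), the density of $x$ on $[0,1/4]$ is proportional to

$$H(x)=\Pr\big[x^2/2\le w^2/2+\zeta+\kappa E\big].$$

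We have $H\le1$ everywhere and $H=1$ on $[0,w]$, so the density is at most $1/w$. By (3), $\int_0^\infty xH(x)\,dx=w^2/2+\mathbb E_Q\zeta+\kappa\le w^2$. Therefore $\mathbb Ex\le w$. ∎

### 2.2 From Separated Targets to Instability

An approximate sampler could use its TVD allowance to cancel a shift in the mean of $x$. The test records rule this out.

**Lemma 2.3.** *Let $\alpha=(1-\lambda)/4$ and $K=\lceil1/\alpha\rceil$. Suppose that $D_1,\dots,D_K$ pairwise differ in at most $g$ records, and that the intervals $I_1,\dots,I_K$ are pairwise at distance at least $2a$. If the target of $D_j$ has $x\in I_j$ with probability at least $1-2\alpha$ for every $j$, then $\mathrm{stab}(\mathcal A)\ge\alpha a/(8g)$.*

*Proof.* Let $\chi_j(x)=(1-\mathrm{dist}(x,I_j)/a)_+$. Since $\sum_j\chi_j\le1$, some $\chi_j$ has expectation at most $\alpha$ under $\mathcal A(D_1)$. Under $\mathcal A(D_j)$, its expectation is at least $1-2\alpha-\lambda=2\alpha$.

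If $t_1\le\dots\le t_4$ are the breakpoints of $\chi_j$, then $\chi_j=\frac2a(\ell_{t_1}-\ell_{t_2}-\ell_{t_3}+\ell_{t_4})$. Changing one record at a time gives $\alpha\le\frac{8g}a\,\mathrm{stab}(\mathcal A)$. ∎

*Proof of Theorem 2.1.* Take $\alpha$ and $K$ as in Lemma 2.3, and let $k_0=22(4/\alpha^2)^{2(K-1)}$. These depend only on $\lambda$. We require $c\le\alpha/(256K^2)$.

**When $k\ge k_0$:** Use the domain of Section 2.1, and let

$$w_j=(4/\alpha^2)^{j-1}\sqrt{22\psi/k},\qquad I_j=[\alpha w_j,\ 3w_j/\alpha].$$

Since $w_K^2=k_0\psi/k\le\psi$, each $w_j$ meets the hypothesis of Lemma 2.2. Consecutive intervals are at distance $w_j/\alpha\ge2w_1$.

Let $g=\lceil nw_K^2/r\rceil$. We have $g\le n$ because $w_K^2/r\le2r\le1$. Also $nw_K^2/r=\sqrt2\,k_0N/k\ge1$, so $g\le3k_0N/k$.

Let $D_j$ consist of $n-g$ copies of $-re_u$ and $g$ copies of $\big(-r+\frac{nw_j^2}{2rg}\big)e_u$. These points lie in $B(0,1/2)$, and their mean is the one required by Lemma 2.2 for $w=w_j$. By that lemma and Markov's inequality, the target of $D_j$ has $x\in I_j$ with probability at least $1-2\alpha$. Lemma 2.3 gives

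$$\mathrm{stab}(\mathcal A)\ge\frac{\alpha w_1}{8g}\ge\frac{\alpha\sqrt{22}}{24k_0}\cdot\frac{\sqrt k}n.$$

**When $k<k_0$:** It suffices to prove a bound of order $1/n$. Write $\theta=(x,y)$ and take $\mathcal C=[0,1/4]\times\{y\in\mathbb R^{p-1}:\|y\|\le1/4\}$. Let $D_j$ consist of $n$ copies of $(x_j,0)$, where $x_j=j/(4K)$.

The target satisfies $\mathbb E(x-x_j)^2/2\le\psi+\kappa$. In case (i), this follows from the risk condition. In case (ii), condition on $y$ and apply Fact A.1 in dimension one, with threshold $(\psi-\|y\|^2/2)_+$.

Set $a=1/(16K)$ and $I_j=[x_j-a,x_j+a]$. Then $\Pr[x\notin I_j]\le512K^2c\le2\alpha$, and Lemma 2.3 gives $\mathrm{stab}(\mathcal A)\ge\alpha/(128Kn)$.

Decreasing $c$ if necessary completes the proof. ∎

**Remark 1.** For $\lambda=0$, the squared loss alone suffices. The losses of the points $-e_x/2$ and $e_x/2$ differ by exactly $x$, so it is enough to separate the means of $x$ under $D_1$ and $D_2$. When $k\ge k_0$, Lemma 2.2 places the $j$-th mean in $[w_j/2,3w_j]$, and $w_2=64w_1$. When $k<k_0$, it is within $\sqrt{2c}\le a$ of $x_j$.

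## 3 Matching Upper Bounds

Fix neighboring data sets $D,D'$. Throughout this section a prime marks an object built from $D'$, so that $f=f_D$ and $f'=f_{D'}$. We write $\mu(g)=\int g\,d\mu$, and set

$$h=f'-f,\qquad\eta=2/n,\qquad\Delta=2\eta\sqrt{2\psi}+2\eta^2.$$

The function $h$ is $\eta$-Lipschitz, and $2\eta\le\sqrt{2\Delta}\le2\eta\sqrt{1+N}$.

**Lemma 3.1.** *We have $|\sqrt{f'}-\sqrt f|\le\sqrt2\,\eta$ on $\mathcal C$, and $|h|\le\Delta$ on $\mathcal G\cup\mathcal G'$.*

*Proof.* At the minimizer of $f'$ we have $h\le0$. By strong convexity, every $\theta$ is within $\sqrt{2f'(\theta)}$ of that point. Hence $f'-f\le\eta\sqrt{2f'}$, which implies $\sqrt{f'}-\sqrt f\le\sqrt2\,\eta$. The reverse inequality is symmetric.

If $s=\min\{f,f'\}\le\psi$ at a point, then $|h|\le(\sqrt s+\sqrt2\,\eta)^2-s\le\Delta$ there. ∎

### 3.1 Langevin Diffusion at Any Time

Projected LD on the thresholded loss is the process

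$$d\theta_t=-\beta a_t\xi_t\,dt+\sqrt2\,dB_t-\nu_t\,\Lambda(dt),\qquad\theta_t\in\mathcal C.$$

Here $B_t$ is a Brownian motion and $\xi_t$ is a subgradient of $f$ at $\theta_t$. The coefficient $a_t\in[0,1]$ equals $0$ when $f(\theta_t)<\psi$ and $1$ when $f(\theta_t)>\psi$. The last term is reflection along an outer normal $\nu_t$ of $\mathcal C$. See [Cép98] for the existence of strong solutions.

**Theorem 3.2.** *For any finite $\beta$, any data-independent initialization and any $t$, the output $\theta_t$ is $\frac4n\sqrt{1+N}$-uniformly stable.*

*Proof.* As in [GTU22], give both processes the same starting point and Brownian motion. Let $R=\|\theta_t-\theta_t'\|$, and drop the subscript $t$. Since $\mathcal C$ is convex, reflection does not increase $R$. So $\frac12\,d(R^2)\le-\beta M\,dt$, where $M=\langle a\xi-a'\xi',\theta-\theta'\rangle$.

Suppose that $a\ge a'$ at a given time; the other case is symmetric. Strong convexity gives

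$$
\begin{aligned}
M&\ge a\big(f(\theta)-f(\theta')+R^2/2\big)+a'\big(f'(\theta')-f'(\theta)+R^2/2\big)\\
&=a'\big(R^2+h(\theta')-h(\theta)\big)+(a-a')\big(R^2/2+f(\theta)-f(\theta')\big).
\end{aligned}
$$

If $a>a'$, then $f(\theta)\ge\psi\ge f'(\theta')$, and Lemma 3.1 gives $f(\theta)-f(\theta')\ge-\Delta$. Therefore

$$M\ge a'(R^2-\eta R)+(a-a')(R^2/2-\Delta).$$

This is nonnegative whenever $R\ge\sqrt{2\Delta}$. Since $R$ is continuous and starts at zero, it never exceeds $\sqrt{2\Delta}$. The losses are $1$-Lipschitz, so the theorem follows. ∎

### 3.2 Interlude: Thresholding as a Cap on the Density

The coupling above does not see $p$ or $\beta$. To bring them in, we view (1) as the solution of a constrained problem over densities. The thresholded loss is not strongly convex, but the objective of this problem is strongly convex along optimal transport paths.

Fix $\beta\in(0,\infty]$ and a threshold $s>0$. Let $\pi=e^{-v}e^{-\beta(f-s)_+}$, where $e^v$ is the normalizing constant. Define

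$$P=\pi\big((s-f)_+\big),\qquad\mathcal F(\mu)=\mu(f)+\frac1\beta\int\mu\log\mu.$$

For finite $\beta$ and any bounded density $\mu$, direct substitution gives

$$\mathcal F(\mu)=s-\frac v\beta-\mu\big((s-f)_+\big)+\frac1\beta\,\mathrm{KL}(\mu\|\pi). \tag{4}$$

For $\beta=\infty$, the same identity holds with $\mu((f-s)_+)$ as the last term. In both cases the last term is nonnegative and vanishes at $\pi$. In particular, $\mathcal F(\pi)=s-v/\beta-P$.

**Lemma 3.3.** *For every real $\bar v$ and every density $\mu\le e^{-\bar v}$ on $\mathcal C$,*

$$\mathcal F(\mu)\ge\mathcal F(\pi)+(\bar v-v)P+\tfrac12W_2(\pi,\mu)^2.$$

*Proof.* On $\{f\le s\}$ we have $\mu\le e^{v-\bar v}\pi$. So (4) gives

$$\mathcal F(\mu)\ge\mathcal F(\pi)+(1-e^{v-\bar v})P. \tag{5}$$

Let $\mu_t$ be the displacement interpolation from $\pi$ to $\mu$. By Fact A.2, $\mu_t\le e^{-v-t(\bar v-v)}$. By the same fact and the strong convexity of $f$,

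$$\mathcal F(\mu_t)\le(1-t)\mathcal F(\pi)+t\mathcal F(\mu)-\tfrac12t(1-t)W_2(\pi,\mu)^2.$$

Applying (5) to $\mu_t$ bounds the left side below by $\mathcal F(\pi)+(1-e^{t(v-\bar v)})P$. Subtract $\mathcal F(\pi)$, divide by $t$, and let $t\to0$. ∎

### 3.3 The Gibbs Distribution

**Theorem 3.4.** *For all $\beta\in(0,\infty]$, $\psi>0$ and neighboring $D,D'$,*

$$W_2(\pi_D,\pi_{D'})\le\frac{12}n\sqrt{1+\min\{p,\beta\psi,N\}}.$$

*The same bound therefore holds for the uniform stability of (1).*

*Proof.* As $\beta\to\infty$, the densities (1) converge in TVD on a bounded set, so we may assume that $\beta$ is finite. Use the notation of Section 3.2 with $s=\psi$, and let $W=W_2(\pi,\pi')$. By symmetry, assume $v'\ge v$.

Apply Lemma 3.3 to $f$ with $\mu=\pi'$, and to $f'$ with $\mu=\pi$. Adding the two inequalities gives

$$W^2\le\pi(h)-\pi'(h)+(v'-v)(P'-P)\le\eta W+(v'-v)(P'-P). \tag{6}$$

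If $W\le\eta$ we are done, so we may assume $P'>P$. Lemma 3.1 gives

$$(\psi-f')_+-(\psi-f)_+\le\Delta\,\mathbf 1_{\mathcal G'}. \tag{7}$$

Let $q=\pi'(\mathcal G')$. Integrating (7) and using $e^{-v'}\le e^{-v}$, we get

$$P'-P\le q\Delta. \tag{8}$$

**The bound in terms of $N$:** By Jensen's inequality and (7),

$$\frac{v-v'}\beta\le\pi\big((f'-\psi)_+-(f-\psi)_+\big)\le\pi(h)+\Delta.$$

Lemma 3.3 and (4) then give

$$\frac{W^2}2\le\mathcal F(\pi')-\mathcal F(\pi)=\frac{v-v'}\beta-(P'-P)-\pi'(h)\le\eta W+\Delta.$$

Hence $W\le2\eta+\sqrt{2\Delta}\le4\eta\sqrt{1+N}$.

If $\psi\le2\eta^2$, then $\Delta\le6\eta^2$ and $W\le6\eta$, which proves the theorem. So we may assume that $\rho:=\eta\sqrt{2/\psi}$ is at most $1$. Then $\Delta=(2\rho+\rho^2)\psi\le3\rho\psi$.

**The bound in terms of $p$:** By Lemma 3.1 and Cauchy–Schwarz,

$$f\le(\sqrt{f'}+\rho\sqrt\psi)^2\le(1+\rho)(f'+\rho\psi).$$

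Let $S$ contract $\mathcal C$ by the factor $(1+\rho)^{-2}$ toward the minimizer of $f$. By convexity,

$$f(S\theta)-\psi\le\frac{f'(\theta)-\psi}{1+\rho}.$$

A change of variables gives $e^v\ge(1+\rho)^{-2p}e^{v'}$, so $v'-v\le2p\rho$. By (6) and (8), $W^2\le\eta W+12p\eta^2$. Thus $W\le\eta(1+\sqrt{12p})\le4\eta\sqrt{1+p}$.

**The bound in terms of $\beta\psi$:** Let $U$ be uniform on $\mathcal G'$, so its density is $e^{-v'}/q$. Lemma 3.3 and (4), applied to $f'$, give

$$\tfrac12W_2(\pi',U)^2\le\frac{\log(1/q)}\beta+P'\Big(1-\frac1q+\log\frac1q\Big)\le\frac{\log(1/q)}\beta.$$

By Jensen's inequality, and since $|h|\le\Delta$ on $\mathcal G'$,

$$v'-v\le\beta\,\pi'(|h|)\le\beta\Delta+\eta\sqrt{2\beta\log(1/q)}.$$

Put $b=\sqrt\beta\,\Delta$. Since $q\sqrt{2\log(1/q)}\le1$, inequalities (6) and (8) yield $W^2\le\eta W+b^2+\eta b$. Hence

$$W\le\eta+b\le\eta\big(1+\sqrt{18\beta\psi}\big)\le5\eta\sqrt{1+\beta\psi}.$$

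The smallest of the three bounds proves the theorem. ∎

**Remark 2.** For every $\rho>0$, the map $S$ sends $\mathcal G'$ into $\mathcal G$. It moves each point of $\mathcal G'$ by at most $(1-(1+\rho)^{-2})(1+\rho)\sqrt{2\psi}\le4\eta$. So the two Rashomon sets are within Hausdorff distance $8/n$ in every dimension. The instability in Theorem 2.1 comes from how their volume is distributed.

### 3.4 A Nearly Optimal Rashomon Sampler

The extra term in (6) vanishes when $v=v'$. This suggests indexing Rashomon sets by their volume.

For $z\ge0$, let $U_{D,z}$ be uniform on the sublevel set of $f_D$ with Rashomon ratio $e^{-z}$, and let $e_D(z)=U_{D,z}(f_D)$. Level sets of $f_D$ have measure zero, so this is well defined. The function $e_D$ is continuous and decreases strictly to $0$.

**Lemma 3.5.** *For neighboring $D,D'$ and $0\le z_1<z_2$:*

*(a) $U_{D,z}$ minimizes $\mu(f_D)$ among densities $\mu\le e^z/\mathrm{vol}(\mathcal C)$.*

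*(b) $W_2(U_{D,z},U_{D',z})\le\eta$ and $|\sqrt{e_D(z)}-\sqrt{e_{D'}(z)}|\le\sqrt2\,\eta$.*

*(c) $W_2(U_{D,z_1},U_{D,z_2})^2\le2\big(e_D(z_1)-e_D(z_2)\big)\le4(1-z_1/z_2)$.*

*Proof.* We use Lemma 3.3 with $\beta=\infty$. Part (a) is the case $\bar v=v$.

Adding this case for $f$ and for $f'$ gives $W_2^2\le\eta W_2$, which is the first claim in (b). The second follows from (a), Lemma 3.1 and the triangle inequality in $L^2$.

The first inequality in (c) is the case $\pi=U_{D,z_2}$, $\mu=U_{D,z_1}$. Lemma 3.3 also gives $e_D$ a supporting line at every point, so $e_D$ is convex. Together with $0\le e_D\le2$, this gives the second inequality. ∎

Thus a Rashomon set of prescribed *volume* can be sampled with stability $2/n$. To meet Definition 1.1, however, the volume must depend on the data. We smooth this dependence by randomizing it.

> **Algorithm 1 (Randomized level).** Draw $a$ uniformly from $[\psi,\psi+\gamma]$. Output a uniform point of the sublevel set of $f_D$ on which $f_D$ has average $a$. If $a$ exceeds the average of $f_D$ over $\mathcal C$, output a uniform point of $\mathcal C$.

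**Theorem 3.6.** *For all $\psi>0$ and $\gamma\ge0$, there is a $(0,\psi,\gamma)$-Rashomon sampler with uniform stability*

$$O\Big(\frac{\sqrt{1+\min\{p,\psi/\gamma,N\}}+\log n}n\Big).$$

The sampler is either the uniform distribution on $\mathcal G_D$ or Algorithm 1, depending on the parameters. The proof matches sets of equal volume for $D$ and $D'$, and then compares the two distributions of the volume at every scale. It appears in Appendix B.

## 4 Excess Population Risk Guarantees

Let the records be drawn i.i.d. from $\mathcal D$. Let $F(\theta)=\mathbb E_{d\sim\mathcal D}\,\ell(\theta;d)$, and let $\theta^*$ minimize $F$ on $\mathcal C$.

**Theorem 4.1.** *Let $n\ge2$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, every density $\mu$ on $\mathcal C$ that is a nonincreasing function of $f_D$ satisfies*

$$\mu(F)-F(\theta^*)\le2\mu(f_D)+O\Big(\frac{\log n}n\,\log\frac{n\log(ep)}\delta\Big).$$

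*In particular, this holds for (1), with $\mu(f_D)\le\psi+p/\beta$, even if $\psi$ and $\beta$ depend on the data.*

*Proof.* Every such $\mu$ is a mixture of the densities $U_{D,z}$, and both sides are affine in $\mu$. So it suffices to treat $\mu=U_{D,z}$ for all $z$ at once.

**A data-independent grid:** Let $z_j=n^{-1}(1+n^{-2})^j$ for $0\le j\le J$, where $J$ is the first index with $z_J\ge p\log(2n^2)$. Then $\log(J+1)=O(\log(n\log(ep)))$. Every $U_{D,z}$ is within $3/n$ of some $U_{D,z_j}$ in $W_1$:

- For $z_0\le z\le z_J$, this follows from Lemma 3.5(c).
- For $z<z_0$, the TVD to $U_{D,z_0}$ is at most $1/n$, and $\mathcal C$ has diameter at most $2$.
- For $z>z_J$, contract $\mathcal C$ by the factor $1/(2n^2)$ toward the empirical minimizer. The image lies in $\{f_D\le n^{-2}\}$, so this set has Rashomon ratio at least $e^{-z_J}$. Hence $U_{D,z}$ and $U_{D,z_J}$ are both supported within $\sqrt2/n$ of the minimizer.

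Since $F$ and $f_D$ are $1$-Lipschitz, it remains to treat the grid points.

**One grid point:** Fix $z=z_j$, and put $\delta_0=\delta/(2J+2)$. Regard a probability measure $\mu$ as a hypothesis, with loss $\mu(\ell(\cdot;d))-\min_{\mathcal C}\ell(\cdot;d)\in[0,2]$. The point mass at $\theta^*$ minimizes the risk, and for every $d$,

$$\big(\mu(\ell(\cdot;d))-\ell(\theta^*;d)\big)^2\le\mu(\|\theta-\theta^*\|^2)\le2\big(\mu(F)-F(\theta^*)\big).$$

By Lemma 3.5(b), the deterministic map $D\mapsto U_{D,z}$ is $2/n$-uniformly stable. Its optimization error is $e_D(z)$. By Fact A.3, with probability at least $1-\delta_0$,

$$U_{D,z}(F)-F(\theta^*)\le e_D(z)+\tfrac12\,\mathbb E\,e_D(z)+O\Big(\frac{\log n\,\log(1/\delta_0)}n\Big).$$

By Lemma 3.5(b) again, $\sqrt{e_D(z)}$ has bounded differences $2\sqrt2/n$. Its variance is therefore $O(1/n)$. By McDiarmid's inequality, with probability at least $1-\delta_0$,

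$$\mathbb E\,e_D(z)\le2e_D(z)+O\big(\log(1/\delta_0)/n\big).$$

Combine the last two displays and take a union bound over $j$. ∎

For example, take $\psi=1/n$, $\beta=\infty$ and $n\le p\le2^n$. The worst model in the Rashomon set has only the guarantee $O(n^{-1/2})$, and the sampler's worst-case stability is polynomially larger than $1/n$. A uniformly random model still has expected excess population risk $O(\log^2n/n)$.

## 5 Discussion and Future Directions

We determined the uniform stability of the thresholded Gibbs distribution up to constants. Its excess over $L^2/(mn)$ has a single source, the dependence of the density cap on the data.

Several questions remain. At finite times, Theorem 3.2 is optimal among bounds free of $p$ and $\beta$, but we have not shown that the refinements of Theorem 3.4 hold before LD mixes. We do not know whether the logarithms in Theorems 3.6 and 4.1 are necessary. We have also analyzed Algorithm 1 only for stability, and make no claim about its privacy or running time.

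## A Notation and Preliminaries

A convex body is a compact convex set with nonempty interior. Norms are Euclidean, and we identify a distribution with its density. The Wasserstein distances satisfy $|\mu(g)-\mu'(g)|\le W_1(\mu,\mu')\le W_2(\mu,\mu')$ for every $1$-Lipschitz $g$.

A $1$-Lipschitz, $1$-strongly convex function exists on $\mathcal C$ only if $\mathcal C$ has diameter at most $2$. In particular, $0\le f_D\le2$.

**Fact A.1** ([GTU22, Theorem 2.4]). *For a convex loss and any $\psi\ge0$, the distribution (1) satisfies $\pi_D(f_D)\le\psi+p/\beta$.*

**Fact A.2** ([McC97]; see [Vil03, Chapter 5]). *Let $\mu_0,\mu_1$ be bounded densities on a convex body, and let $(X_0,X_1)$ be a $W_2$-optimal coupling. For $t\in[0,1]$, the variable $(1-t)X_0+tX_1$ has a density $\mu_t$, called the displacement interpolation. It satisfies*

$$\|\mu_t\|_\infty\le\|\mu_0\|_\infty^{1-t}\|\mu_1\|_\infty^t,\qquad\int\mu_t\log\mu_t\le(1-t)\int\mu_0\log\mu_0+t\int\mu_1\log\mu_1.$$

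**Fact A.3** ([KZ21, Theorem 1.1], with its free parameter set to $1/2$). *Consider a loss with values in $[0,M]$, its population risk $R$, and a risk minimizer $w^*$. Suppose that $\mathbb E_d(\ell(w;d)-\ell(w^*;d))^2\le B(R(w)-R(w^*))$ for every hypothesis $w$. Let $w_D$ be the output of a deterministic $\sigma$-uniformly stable algorithm, and let $\mathrm{opt}(D)$ be its excess empirical risk. For $n\ge2$ and $\delta\le1/e$, with probability at least $1-\delta$,*

$$R(w_D)-R(w^*)\le\mathrm{opt}(D)+\tfrac12\,\mathbb E\,\mathrm{opt}(D)+O\Big(\Big(\sigma\log n+\frac{M+B}n\Big)\log\frac1\delta\Big).$$

## B Proof of Theorem 3.6

The uniform distribution on $\mathcal G_D$ is a $(0,\psi,0)$-Rashomon sampler. By Theorem 3.4, it meets the claimed bound if $N\le1$ or $\psi/\gamma\ge\min\{p,N\}$. If $\psi\ge2$, it does not depend on the data. If $\gamma>\psi$, we may replace $\gamma$ by $\psi$, which changes the bound only by a constant factor.

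So assume $1\le\psi/\gamma\le N$ and $\psi\le2$. Then

$$\gamma\ge n^{-2},\qquad\Delta\le14\sqrt\psi/n\le14\gamma. \tag{9}$$

Every set used by Algorithm 1 contains $\mathcal G_D$. Its output density is therefore constant on $\mathcal G_D$ and no larger elsewhere, and it gives $f_D$ expectation at most $\psi+\gamma$. It remains to show that its stability is $O\big((\sqrt{\psi/\gamma}+\log n)/n\big)$.

**Matching volumes:** For $a>0$, let $\mu_a$ and $\mu_a'$ be the output distributions at level $a$ for $D$ and $D'$. Define an increasing homeomorphism $T$ of $(0,\infty)$ by $T(e_D(z))=e_{D'}(z)$, extended with slope one beyond $e_D(0)$. Lemma 3.5 gives

$$W_2(\mu_a,\mu'_{T(a)})\le\eta,\qquad W_2(\mu_a,\mu_b)\le\sqrt{2|a-b|},\qquad|\sqrt{T(a)}-\sqrt a|\le\sqrt2\,\eta. \tag{10}$$

By Lemma 3.5(a), $\mu'_{T(a)}(h)\le T(a)-a\le\mu_a(h)$. The two ends differ by at most $\eta^2$. Combining this with (10), every interval $A$ satisfies

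$$\big|\,|T(A)|-|A|\,\big|\le\eta\sqrt{2|A|}+\eta^2, \tag{11}$$

where $|A|$ denotes length.

Let $I=[\psi,\psi+\gamma]$ and $I'=T^{-1}(I)$. By (10), both $T$ and $T^{-1}$ move each point of $I$ by at most $2\Delta$. Hence

$$|I\setminus I'|+|T(I'\setminus I)|\le8\Delta. \tag{12}$$

Let $\omega$ be uniform on $I$, and let $\omega'$ be its image under $T^{-1}$. Fix a record $d$ and put $X(a)=\mu_a(\ell(\cdot;d))$. By (10), the expected losses under $D$ and $D'$ differ by at most $\eta+|\omega(X)-\omega'(X)|$, and $|X(a)-X(b)|\le\sqrt{2|a-b|}$.

**Comparing $\omega$ and $\omega'$:** We use the standard dyadic argument for transport distances (see [WB19]). By (9), the smallest interval containing $I\cup I'$ has length $s_0\in[\gamma,57\gamma]$. Let $\mathcal P_j$ divide it into $2^j$ intervals of length $s_j=2^{-j}s_0$. Let $J=O(\log(2n))$ be the last index with $s_J\ge n^{-2}$.

Let $X_j$ be constant on each interval of $\mathcal P_j$, with the value of $X$ at the left endpoint. Then $X_0$ is constant, $|X_j-X_{j-1}|\le\sqrt{2s_j}$, and $|X-X_J|\le2/n$. Therefore

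$$|\omega(X)-\omega'(X)|\le\frac4n+\sum_{j=1}^J\sqrt{2s_j}\sum_{A\in\mathcal P_j}|\omega(A)-\omega'(A)|.$$

We have $\gamma\omega(A)=|A\cap I|$ and $\gamma\omega'(A)=|T(A\cap I')|$. Apply (11) to each $A\cap I\cap I'$, and (12) to what is left. Since $\eta\le2\sqrt{s_j}$,

$$\sum_{A\in\mathcal P_j}|\omega(A)-\omega'(A)|\le\frac{2^j\cdot4\eta\sqrt{s_j}+8\Delta}\gamma.$$

Level $j$ thus contributes $O(\eta+2^{-j/2}\Delta/\sqrt\gamma)$. Summing over $j$ and using (9), the stability is

$$O\Big(\eta(J+1)+\frac\Delta{\sqrt\gamma}\Big)=O\Big(\frac{\log n+\sqrt{\psi/\gamma}}n\Big).\qquad∎$$
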